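# LOWER BOUNDS FOR DETERMINISTIC METHODS THAT USE THE MOST VIOLATED INEQUALITY

Claude

*Autonomous unpublished manuscript*

Suppose a system of linear inequalities in $n$ variables, with integer coefficients of modulus at most $H$, is accessible only through its most violated rows. We prove that a deterministic method needs $\Omega(n^2\log(H+1))$ calls in the worst case to decide compatibility. This order is exact when $H\geqslant n^\delta$ for fixed $\delta>0$. Deciding deterministically whether a 0/1 polytope contains the centre of the cube takes $\Omega(n^2)$ linear optimizations, and $\Theta(n\log(1/\varepsilon))$ if a tolerance $2^{-n}\leqslant\varepsilon\leqslant n^{-21}$ is allowed.

## Introduction

Let

$$A_i^Ty\leqslant b_i,\qquad i=1,\ldots,m,\quad y\in R^n, \tag{0.1}$$

be a system whose coefficients and right-hand sides are integers of modulus at most $H$. Rows may be repeated. The *discrepancy* of the system is $\theta(y)=\max_i(A_i^Ty-b_i)$.

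Each iteration of Khachiyan's algorithm [1] consults the system once: it names a point $y$ and obtains a row at which this maximum is attained. We refer to this operation as a *call*. By Sections 3 and 5 of [1], the algorithm decides compatibility in $O(n^3\log nH)$ calls. Replacing ellipsoids by centres of gravity [2] reduces the number to $O(n^2\log nH)$.

A further saving might be expected, because a call does more than supply a cut: it also bounds from above the violation of every row not yet seen. We show that, for deterministic methods and $H\geqslant n^\delta$, only a constant factor can be saved.

Let $N(n,m,H)$ be the least worst-case number of calls with which a deterministic method can decide the compatibility of (0.1). The method knows $n,m,H$, and its time and memory are unrestricted. For $m\geqslant3$, $H\geqslant1$ and $n\geqslant n_0$ we prove

$$\min\{m-1,\ cn^2\log(H+1)\}\leqslant N(n,m,H)\leqslant\min\{m,\ Cn^2\log nH\}. \tag{0.2}$$

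The left-hand inequality is the new one. Logarithms are binary, and $c,C,n_0$ are absolute constants. We take $c=10^{-10}$ and $n_0=10^8$, with no attempt at economy.

The lower bound holds even for *priority calls*. In a priority call the method names any linear order on the set of all possible rows, and receives the first row of the system in that order. This covers the most violated row with any fixed rule for ties, the most distant half-space, and the deepest cut of the current ellipsoid.

Section 1 reduces the lower bound to a game, and Sections 2–4 construct a strategy for it. Section 5 proves (0.2) and a sharp estimate for the problem in a ball of given radius. Section 6 treats polytopes given by linear optimization, the setting of the equivalence between optimization and separation [3].

*Note 1.* Nemirovski and Yudin [4] proved the bound $\Omega(n\log(1/\varepsilon))$ for general convex functions. In the standard construction the slopes fall geometrically after every $n$ calls, so integer slopes bounded by $H$ last for only $O(n\log H)$ calls.

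Maass and Turán [5] obtained the order $n^2\log(H+1)$ for learning a half-space on a grid. Their adversary may return *any* violated row, and so gives no guarantee about the others. The impossibility results of Dadush, Végh and Zambelli [6] also concern that weaker form of access. The bounds in [7, 8] concern approximate packing and covering, and are expressed through powers of the accuracy.

Our proof uses a resisting oracle in the sense of [4]. It also borrows Dikin's ellipsoid [9], a regularized form of Forster's isotropic position [10], and the freezing of endangered constraints used in discrepancy theory, for example by Lovett and Meka [11].

## 1. The upper estimate and a game with inequalities

The following fact is known. We include it for comparison.

**Lemma 1**

Let $R\geqslant1\geqslant\sigma>0$. Suppose that either (0.1) has a solution with $\|y\|\leqslant R$, or $\theta\geqslant\sigma$ everywhere. Then $O(n\log(nHR/\sigma))$ calls suffice to tell which.

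*Proof.* Start from the ball of radius $R+1$, and make each call at the centre of gravity $g$ of the current body. If $\theta(g)<\sigma$, the first case holds. Otherwise intersect the body with the half-space $A_i^T(y-g)\leqslant0$ given by the returned row.

By Grünbaum's theorem [12], each cut leaves at most $1-1/e$ of the volume. In the first case no cut enters the ball of radius $\sigma/(H\sqrt n)$ about the solution. So once the volume is less than that of this ball, the second case holds. The lemma is proved.

By [1, Section 5], every system (0.1) satisfies the hypothesis with $R$ and $1/\sigma$ equal to $(nH)^{O(n)}$. Also, $m$ calls always suffice: a call at a solution of the rows already seen either confirms that solution or gives a new row. This proves the right-hand side of (0.2).

Now put

$$q=H+1,\qquad D=\{-H,-H+2,\ldots,H\},$$

so that $|D|=q$. To a vector $v\in D^n$ we assign the row $v^Ty\leqslant-1$.

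Consider the following game. One player, the *keeper*, announces a *stock* $S_0\subseteq D^n$. At move $j$ the opponent takes any $v_j\in S_{j-1}$, and the keeper then chooses $S_j\subseteq S_{j-1}$. We say that the keeper *lasts $K$ moves within radius $R$* if he can ensure the following for every $j\leqslant K$:

- the stock $S_j$ is non-empty, and $S_j=-S_j$;
- the rows $v_1,\ldots,v_j$ have a common solution with $\|y\|\leqslant R$.

**Lemma 2**

Suppose the keeper lasts $K$ moves within radius $R$, and let $1\leqslant k\leqslant K$. For any deterministic method there are two systems, each with at most $k+2$ rows, that give the same answers to its first $k$ priority calls. One has a solution with $\|y\|\leqslant R$. The other has $\theta\geqslant1$ everywhere.

*Proof.* We may assume that the method makes at least one call. Let $T$ be the set of vectors taken so far, and $S$ the current stock. Answer each call with the first element of $T\cup S$ in the order named. If this element is not in $T$, treat it as the opponent's next move.

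The set $T\cup S$ never grows. Hence, at the end, every set between $T$ and $T\cup S$ agrees with all the answers. Take the systems $T$ and $T\cup\{v,-v\}$, where $v\in S$. The first has the required solution, and for the second $\theta(y)\geqslant|v^Ty|+1$. The lemma is proved.

The keeper can therefore hold no row in reserve. A row that he wants to have at the end must be acceptable at every earlier move.

## 2. Auxiliary constructions: balanced positions

Until Section 5 we play the game with pairs $(a,\beta)$, where $a\in D^d$ is called the *slope* and $\beta$ is an integer of the same parity as $H$. The pair stands for the inequality

$$a^Tx\leqslant\beta-1,\qquad x\in R^d.$$

We fix $d\geqslant10^7$ and a number $W$ with

$$4H^2d\leqslant W\leqslant q^{d/5}. \tag{2.1}$$

Vector norms are Euclidean, and matrix norms are operator norms.

A *position* consists of a centre $x\in R^d$, a non-singular $d\times d$ matrix $B$, a set of slopes $\mathcal A=-\mathcal A\subseteq D^d$, and a list of accepted pairs $(a_i,\beta_i)$. We require that the slacks $s_i=\beta_i-1-a_i^Tx$ be positive, and that the vectors $g_i=B^Ta_i/s_i$ satisfy

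$$\sum_i(g_i^Th)^2\leqslant\frac{\|h\|^2}{1024}\qquad\text{for all }h\in R^d. \tag{2.2}$$

Thus the ellipsoid $\{x+Bz:\|z\|\leqslant1\}$ lies well inside the accepted inequalities.

The *width* of a slope is $t(a)=\|B^Ta\|$. The *stock of the position* is

$$\{(a,\beta):\ a\in\mathcal A,\quad \beta\equiv H\ (\mathrm{mod}\ 2),\quad |\beta-a^Tx|\leqslant t(a)\}. \tag{2.3}$$

It is symmetric, and it contains a pair for each slope in $\mathcal A$ of width at least 1. Slopes of width less than 1 are called *thin*.

We define the *weight* and the *value* of the position by

$$w=\sum_{a\in\mathcal A}\frac1{1+t(a)},\qquad F=|\det B|^{4/d}\,w.$$

The position is *balanced* if $\mathcal A$ is non-empty, contains no thin slope, and

$$\sum_{a\in\mathcal A}p(a)(u_a^Th)^2\leqslant\frac{16}{d}\|h\|^2\qquad\text{for all }h\in R^d, \tag{2.4}$$

where

$$u_a=\frac{B^Ta}{t(a)},\qquad p(a)=\frac1{w(1+t(a))}.$$

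The $u_a$ are unit vectors, and the numbers $p(a)$ sum to 1.

**Lemma 3**

If $\|B\|\leqslant W$ and $|\det B|\geqslant W^{d/2}$, then $D^d$ contains at most $q^{d/2}$ thin slopes.

*Proof.* Let the thin slopes span a subspace of dimension $r$; we may assume $r\geqslant1$. Let $X$ be a matrix whose columns are $r$ independent thin slopes. Since $X$ is integral, $\det X^TX\geqslant1$. If $\lambda_1,\ldots,\lambda_r$ are the $r$ least eigenvalues of $BB^T$, then interlacing and Hadamard's inequality give

$$\lambda_1\cdots\lambda_r\leqslant\frac{\det(X^TBB^TX)}{\det(X^TX)}\leqslant1.$$

The other eigenvalues are at most $W^2$. Hence $|\det B|\leqslant W^{d-r}$, and $r\leqslant d/2$. A subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $q^r$ points of $D^d$. The lemma is proved.

**Lemma 4**

Suppose a position satisfies

$$\|B\|\leqslant W,\qquad F\geqslant W^2q^d. \tag{2.5}$$

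Then there is a balanced position, with the same centre and list, whose value is at least $F/2$. Its matrix has norm at most $\|B\|$, and its stock is contained in the original stock.

*Proof.* Keeping $\mathcal A$ fixed, maximize the value over all matrices $BG$ with $\|G\|\leqslant1$. The maximum exists by compactness. It is positive, so the maximizing matrix is non-singular. Passing to this matrix increases neither the norm nor any width, and preserves (2.2) and (2.5). From now on $B,t,w$ refer to the maximizer.

Let $e$ be a unit vector, and replace $B$ by $B(I-\kappa ee^T)$ with small $\kappa>0$. This matrix is also admissible. The determinant is multiplied by $1-\kappa$, and a non-zero width $t(a)$ is multiplied by $1-\kappa(u_a^Te)^2+O(\kappa^2)$. The value cannot increase, so

$$\sum_{a\in\mathcal A,\ a\ne0}\frac{t(a)}{(1+t(a))^2}(u_a^Te)^2\leqslant\frac{4w}d.$$

Since $t/(1+t)\geqslant1/2$ for $t\geqslant1$, it follows that

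$$\sum_{a\in\mathcal A,\ t(a)\geqslant1}\frac{(u_a^Te)^2}{1+t(a)}\leqslant\frac{8w}d. \tag{2.6}$$

From $w\leqslant q^d$ and (2.5) we get $|\det B|\geqslant W^{d/2}$. By Lemma 3, the thin slopes contribute at most $q^{d/2}$ to $w$. On the other hand $|\det B|\leqslant W^d$, so (2.5) and (2.1) give

$$w\geqslant q^d/W^2\geqslant q^{3d/5}\geqslant2q^{d/2}.$$

Delete the thin slopes from $\mathcal A$. At least half the weight remains, and (2.4) follows from (2.6). The lemma is proved.

## 3. Description of the strategy

The keeper plays in rounds of

$$J=\lfloor10^{-7}d\rfloor$$

moves. Each round starts from a balanced position, whose quantities $x,B,t(a),u_a,p(a),s_i,g_i$ stay fixed throughout the round. Inequalities accepted before the round are called *old*.

During the round the keeper maintains a displacement $z\in R^d$, a subspace $V\subseteq R^d$, and a set of *marked* slopes. Initially $z=0$, $V=\{0\}$, and nothing is marked. The point $x+Bz$ will satisfy all the inequalities taken so far, and $z$ will move only in directions orthogonal to $V$.

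Let $P_V$ be the orthogonal projection onto $V$. A slope $a\in\mathcal A$ is *live* if it is unmarked and $\|P_Vu_a\|^2\leqslant3/4$. The keeper's stock consists of the pairs (2.3) with live slopes. Within a round $V$ only grows and marks are never removed, so the stock only shrinks. All the rules treat $a$ and $-a$ alike, so it remains symmetric.

Put

$$Z=\{\zeta\in R^d:\ |g_i^T\zeta|\leqslant1/2\ \text{ for all old }i\},$$

$$\Phi(\zeta)=\|\zeta\|^2+\sum_{i\ \mathrm{old}}(g_i^T\zeta)^2+d\sum_{a\in\mathcal A}p(a)\varphi_a(\zeta), \tag{3.1}$$

where $\varphi_a(\zeta)=\min\{(u_a^T\zeta)^2,1/4\}$ if $a$ is unmarked, and $\varphi_a\equiv1/4$ if $a$ is marked. The function $\Phi$ is continuous and tends to infinity with $\|\zeta\|$. It therefore attains its minimum on every non-empty closed set.

When the opponent takes $(a,\beta)$ from the stock, the keeper performs three steps.

(1) He computes

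$$\tau=\frac{\beta-1-a^Tx}{t(a)}-1,\qquad u'=u_a-P_Vu_a,\qquad h=(\tau-u_a^Tz)\frac{u'}{\|u'\|^2}. \tag{3.2}$$

Thus $h\in V^\perp$ and $u_a^T(z+h)=\tau$.

(2) He adjoins $u_a$ to $V$. He then replaces $z$ by a point of global minimum of $\Phi$ on $Z\cap(z+h+V^\perp)$.

(3) He marks every slope $a'\in\mathcal A$ with $|u_{a'}^Tz|\geqslant1/2$. He also *freezes* every old inequality with $|g_i^Tz|\geqslant1/4$, by adjoining $g_i$ to $V$.

After $J$ moves, let $u_1,\ldots,u_J$ be the unit vectors of the slopes taken in the round. The keeper puts

$$M=4I+1024\sum_{j=1}^Ju_ju_j^T,\qquad x^+=x+Bz,\qquad B^+=BM^{-1/2}. \tag{3.3}$$

He lets $\mathcal A^+$ be the set of live slopes, and appends the $J$ pairs to the list. Before the next round he balances this position by Lemma 4.

*Note 2.* The minimization in step (2) is what avoids a logarithmic loss. Inequality (2.4) bounds the weight of the slopes that are far from the centre at any one time. We need to bound the weight of those that are far at *some* time, along a path influenced by the opponent. Marked slopes leave a permanent charge in $\Phi$, and minimization ensures that each move costs only a second difference of $\Phi$.

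## 4. Proof that the stock lasts

**Lemma 5**

Step (2) is always possible. After $j$ moves of a round:

(a) $z$ minimizes the current function $\Phi$ on $Z\cap(z+V^\perp)$;

(b) $\Phi(z)\leqslant1764j$;

(c) at the point $x+Bz$, each old inequality has slack at least $s_i/2$, and each pair $(a,\beta)$ taken in the round has slack $t(a)$.

*Proof.* The assertions hold for $j=0$. Suppose they hold before the opponent takes $(a,\beta)$.

By (2.3) and $t(a)\geqslant1$, we have $-3\leqslant\tau\leqslant0$. Since $a$ is live, $|u_a^Tz|<1/2$ and $\|u'\|\geqslant1/2$. Hence $\|h\|\leqslant7$.

Both $z+h$ and $z-h$ belong to $Z$. Indeed, $g_i^Th=0$ for a frozen inequality. For any other old inequality $|g_i^Tz|<1/4$, while $|g_i^Th|\leqslant7/32$ by (2.2). In particular the set in step (2) is non-empty. Moreover, (a) gives

$$\Phi(z-h)\geqslant\Phi(z). \tag{4.1}$$

The function $\min\{s^2,1/4\}-s^2$ is concave in $s$. So for every slope $a'$, marked or not,

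$$\varphi_{a'}(z+h)+\varphi_{a'}(z-h)-2\varphi_{a'}(z)\leqslant2(u_{a'}^Th)^2.$$

Using (2.2) and (2.4), we obtain

$$\Phi(z+h)+\Phi(z-h)-2\Phi(z)\leqslant2\left(1+\frac1{1024}+16\right)\|h\|^2\leqslant1764.$$

With (4.1) this gives $\Phi(z+h)\leqslant\Phi(z)+1764$. The minimum found in step (2) is no greater.

Marking leaves $\Phi$ unchanged at the new point $z$, and does not decrease it anywhere. Freezing shrinks the set $Z\cap(z+V^\perp)$, which still contains $z$. So (a) and (b) hold after step (3).

The slack of an old inequality at $x+Bz$ is $s_i(1-g_i^Tz)\geqslant s_i/2$. The slack of the pair just taken is

$$\beta-1-a^Tx-t(a)\tau=t(a).$$

It does not change later in the round, because $u_a\in V$. The lemma is proved.

**Lemma 6**

Throughout a round, the sum of $p(a)$ over the live slopes is at least $1/2$, and $\|z\|\leqslant\sqrt d$. The data (3.3), together with $\mathcal A^+$ and the extended list, form a position. Its stock is contained in the keeper's stock at the end of the round, and

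$$\|B^+\|\leqslant\|B\|/2,\qquad F^+\geqslant F/50.$$

*Proof.* Consider the state after $j\leqslant J$ moves. By Lemma 5, $\|z\|^2\leqslant1764j\leqslant d$.

The number $g_i^Tz$ does not change after inequality $i$ is frozen. Each frozen inequality therefore contributes at least $1/16$ to $\Phi(z)$, and

$$\dim V\leqslant j+16\Phi(z)\leqslant28225j.$$

Summing (2.4) over an orthonormal basis of $V$ gives

$$\sum_ap(a)\|P_Vu_a\|^2\leqslant\frac{16\dim V}d.$$

So the slopes with $\|P_Vu_a\|^2>3/4$ have total $p$-weight at most $64\dim V/(3d)$. By (3.1), the marked slopes have total $p$-weight at most $4\Phi(z)/d$. The sum of these two bounds is at most

$$\left(\frac{64}3\cdot28225+4\cdot1764\right)10^{-7}<\frac12.$$

This proves the first assertion.

By Lemma 5(c), all slacks $s_i^+$ at $x^+$ are positive. Summing over the extended list, we have, in the order of positive semi-definite matrices,

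$$\sum_i\frac{(B^Ta_i)(B^Ta_i)^T}{(s_i^+)^2}\preceq\frac4{1024}I+\sum_{j=1}^Ju_ju_j^T=\frac M{1024}.$$

Multiplying on both sides by $M^{-1/2}$ gives (2.2) for the new position.

Since $M\succeq4I$, we have $\|B^+\|\leqslant\|B\|/2$ and $t^+(a)\leqslant t(a)/2$. For a live slope,

$$|a^T(x^+-x)|=t(a)|u_a^Tz|<t(a)/2.$$

Its new interval of values $\beta$ in (2.3) therefore lies in its old interval. This proves the inclusion of stocks.

Finally, the widths have not increased and at least half the weight is live, so $w^+\geqslant w/2$. Also $\operatorname{tr}M=4d+1024J\leqslant5d$, whence $\det M\leqslant5^d$ and

$$|\det B^+|^{4/d}\geqslant|\det B|^{4/d}/25.$$

The lemma is proved.

We can now count the rounds. The keeper starts from

$$x=0,\qquad B=WI,\qquad\mathcal A=D^d,$$

with an empty list, and balances this position before announcing his first stock. By (2.1), the starting widths satisfy $1+t(a)\leqslant2WH\sqrt d\leqslant W^{3/2}$. The starting value is therefore at least $W^{5/2}q^d$.

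A balancing and a round together divide the value by at most 100. Hence (2.5) holds before the $r$-th balancing whenever $100^{r-1}\leqslant W^{1/2}$. Since $2\log100<14$, the keeper completes at least $(\log W)/14$ rounds, that is, at least

$$\frac1{14}\lfloor10^{-7}d\rfloor\log W \tag{4.2}$$

moves. After the last of these he simply retains the stock with which the round ended.

By Lemmas 4 and 6, the stock is non-empty and never grows. In particular all its pairs satisfy

$$|\beta|\leqslant WH\sqrt d\leqslant W^2-1. \tag{4.3}$$

By Lemma 5(c), the current point $x+Bz$ always satisfies all the inequalities taken. In round $r$ we have $\|B\|\leqslant2^{1-r}W$ and $\|z\|\leqslant\sqrt d$, so this point has norm at most $2W\sqrt d$.

## 5. Estimates of the number of calls for a system of linear inequalities

It remains to turn the pairs $(a,\beta)$ into vectors of $D^n$. Let $n\geqslant n_0$, and let

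$$(2nH)^{20}\leqslant R\leqslant(H+1)^n. \tag{5.1}$$

This range is non-empty for every $H\geqslant1$, since $2^{n-20}\geqslant(2n)^{20}$. Put

$$W=R^{1/10},\qquad l=\lceil\log_qW^2\rceil,\qquad d=n-l.$$

Then $l\leqslant n/5+1$, so $d\geqslant n/2$. Also $4n^2H^2\leqslant W\leqslant q^{n/10}$, so (2.1) holds.

Every integer $\beta\equiv H\pmod2$ with $|\beta|\leqslant q^l-1$ has a unique representation

$$\beta=\sum_{j=0}^{l-1}\gamma_jq^j,\qquad\gamma_j\in D.$$

To obtain it, write $(\beta+q^l-1)/2$ in base $q$, double each digit and subtract $H$. By (4.3), this applies to every pair in the stock.

Assign to the pair $(a,\beta)$ the vector $v=(a,\gamma_0,\ldots,\gamma_{l-1})\in D^n$. This map is injective and commutes with change of sign. For

$$y=(x,-1,-q,\ldots,-q^{l-1})$$

we have $v^Ty=a^Tx-\beta$. So a solution $x$ of the pairs taken, with $\|x\|\leqslant2W\sqrt d$, gives a solution $y$ of the corresponding rows, with

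$$\|y\|\leqslant2W\sqrt d+2q^{l-1}\leqslant2W\sqrt d+2W^2\leqslant R.$$

The number (4.2) is at least $cn\log R$. Thus, in the game of Section 1, the keeper lasts at least $cn\log R$ moves within radius $R$. Lemmas 1 and 2 now give:

**Theorem 1**

Let $n\geqslant n_0$ and $H\geqslant1$, and let $R$ satisfy (5.1). Consider the systems (0.1), with any number of rows, which either have a solution with $\|y\|\leqslant R$ or have discrepancy at least 1 everywhere. A deterministic method that distinguishes the two cases needs at least $cn\log R$ calls in the worst case, even if priority calls are allowed. On the other hand, $O(n\log R)$ ordinary calls suffice.

The theorem is sharp for every $H$. For $H=1$, all coefficients of the systems constructed are $\pm1$.

Now take $R=(H+1)^n$. Suppose a method makes at most $k$ calls, where

$$1\leqslant k\leqslant\min\{m-2,\ cn^2\log(H+1)\}.$$

The two systems of Lemma 2 can be brought to exactly $m$ rows by repetition, and the method errs on one of them. Together with the upper estimate of Section 1, this gives:

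**Theorem 2**

For $n\geqslant n_0$, $m\geqslant3$ and $H\geqslant1$, the inequalities (0.2) hold for deterministic methods, both with ordinary and with priority calls. In particular, for fixed $\delta>0$ and $H\geqslant n^\delta$,

$$N(n,m,H)=\Theta(\min\{m,\ n^2\log H\}).$$

*Note 3.* For $H\geqslant n^\delta$ and $m\geqslant n^2\log H$, the iteration bound $O(n^3\log nH)$ of [1] can thus be improved deterministically by a factor of order $n$, and by no more. For $3\leqslant m\leqslant cn^2\log(H+1)$, every deterministic rule for generating rows needs $m-1$ calls on some system. That is only one fewer than the number of rows.

## 6. Polytopes given by linear optimization

Let $P$ be a polytope with vertices in $\{0,1,\ldots,H\}^n$. A *linear optimization* over $P$ takes a vector $y$ and returns a vertex $p$ maximizing $y^Tp$. We ask whether $P$ contains the centre $o=(H/2,\ldots,H/2)$ of the cube.

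The map $p\mapsto2(p-o)$ takes $\{0,\ldots,H\}^n$ onto $D^n$. If $P$ is the convex hull of a set $X\subseteq\{0,\ldots,H\}^n$, associate with $X$ the system

$$2(p-o)^Ty\leqslant-1,\qquad p\in X. \tag{6.1}$$

A linear optimization returns a most violated row of (6.1). Conversely, order the points by decreasing $y^Tp$, breaking ties lexicographically. The first point of $X$ in this order is an optimal vertex of $P$, so one priority call performs a linear optimization.

If $o\in P$, the discrepancy of (6.1) is at least 1 everywhere. By the separation theorem, (6.1) has a solution with $\|y\|\leqslant R$ if and only if the distance from $o$ to $P$ is at least $1/(2R)$. Both systems of Lemma 2 have the form (6.1). The estimates of Section 5 therefore give:

**Theorem 3**

Let $n\geqslant n_0$ and $H\geqslant1$. Consider deterministic methods that have access to a polytope $P$ with vertices in $\{0,\ldots,H\}^n$ only through linear optimization.

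(a) Deciding whether $o\in P$ requires at least $cn^2\log(H+1)$ optimizations in the worst case, and $O(n^2\log nH)$ suffice. For fixed $\delta>0$ and $H\geqslant n^\delta$, the number is $\Theta(n^2\log H)$.

(b) Let $(H+1)^{-n}\leqslant2\varepsilon\leqslant(2nH)^{-20}$. The number of optimizations needed to distinguish $o\in P$ from $\operatorname{dist}(o,P)\geqslant\varepsilon$ is $\Theta(n\log(1/\varepsilon))$.

For 0/1 polytopes, part (a) gives the bound $\Omega(n^2)$, and the range in part (b) includes $2^{-n}\leqslant\varepsilon\leqslant n^{-21}$.

## Conclusion

Two questions are not settled here.

The first concerns randomized methods. The keeper adapts both the centre and the ellipsoid to the calls actually made. The construction therefore does not supply a fixed distribution of hard systems, and our bounds apply only to deterministic methods.

The second concerns exact compatibility when $H=n^{o(1)}$. For large $m$ the two sides of (0.2) differ by a factor of order $\log(nH)/\log(H+1)$, which is $\log n$ when $H=1$.

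A better strategy in the game of Section 1 cannot remove this factor. At each move the opponent may fix a vector $v$ of the stock and take either $v$ or $-v$. If the keeper lasts $K$ moves, the $2^K$ resulting plays have solutions in distinct faces of the arrangement of hyperplanes $v^Ty=0$, $v\in D^n\setminus\{0\}$. There are only $(H+1)^{O(n^2)}$ such faces, so $K=O(n^2\log(H+1))$. With the radius unrestricted, the strategy of Section 3 is thus optimal for this game up to a constant factor, for every $H$.
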